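# A short proof of the central limit theorem for split-plot experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A split-plot experiment randomizes one factor across $W$ groups of units and a second factor within each group. Design-based inference for such experiments rests on the central limit theorem of Zhao and Ding (2022) for the Horvitz–Thompson and Hajek estimators. Its original proof combines a finite-population central limit theorem for the first stage with a martingale central limit theorem for the second. We give a proof that uses neither, and no coupling. The relevant characteristic function is a linear combination of assignment probabilities, and Cauchy's estimate shows that the coefficients decay geometrically. Complete randomization can therefore be replaced by independent coin flips at a cost of order $1/W$, and Lyapunov's theorem finishes the proof. The argument needs only a subset of the original conditions and works for factors with any number of levels. The conservativeness of the cluster-robust covariances follows in a few more lines.

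**Keywords.** Characteristic function; cluster randomization; cluster-robust standard error; potential outcome; randomization inference.

## 1. Introduction

Split-plot designs are used when one intervention can be varied only between groups, the whole-plots, while another can be varied between the units of a group, the sub-plots. Zhao et al. (2018) and Mukerjee and Dasgupta (2022) derived the exact randomization moments of the natural estimators. Zhao and Ding (2022, Theorem 4.1) then proved that the Horvitz–Thompson and Hajek estimators are asymptotically Normal. Their justification of regression-based inference is built on that theorem.

Their proof splits the estimation error into a between-plot part and a within-plot part. The first is handled by the finite-population central limit theorem of Li and Ding (2017). The second is attached by a martingale theorem of Ohlsson (1989), which requires a further argument that a conditional variance concentrates.

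Other routes are available. The combinatorial central limit theorem for independent entries (Chen and Fang, 2015) covers both stages, but it is a deeper result than the one sought. The most elementary earlier method we know is the coupling of Hájek (1960), which Chauvet (2015) extended to multistage surveys. One constructs a fixed-size sample and a Bernoulli sample jointly, checks that each has the right law, and bounds the mean squared distance between the two estimators.

We keep Hájek's idea of comparing with Bernoulli assignment, but make the comparison by multiplying out one product. Under the two designs, the characteristic functions are sums with the same coefficients, weighted by the probabilities of drawing a pattern from an urn without and with replacement. The coefficients decay geometrically, so only short patterns matter, and for short patterns replacement makes little difference. The only central limit theorem needed is the textbook one for independent summands. This argument is the main contribution of the paper.

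The ingredients have precedents. Expanding the characteristic function of a sample sum in inclusion probabilities goes back to von Bahr (1972), and Roos (2020) treats the combinatorial central limit theorem through identities for permanents. Both aim at Berry–Esseen bounds and need finer estimates than ours. Cauchy's estimate for the coefficients of such products is a familiar tool in binomial approximation (Roos, 2001). Han and Niles-Weed (2024) use the smallness of symmetric polynomials in variables that sum to zero to compare permutation mixtures with product measures. The urn comparison appears in Freedman (1977). We have not seen these combined into the proof below.

A second contribution is a shorter list of conditions. In particular, the sub-plot treatment proportions need not be bounded away from zero. Under the same conditions we also recover the source paper's results on covariance estimation and unadjusted regression. We treat the $2^2$ design first and general factors afterwards. All proofs are in the Supplementary Material below, where the key step is Lemma S3.

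Throughout, $\circ$ is the entrywise product, $\mathbf 1$ is a vector of ones, $1(\cdot)$ is an indicator, and $\rightsquigarrow$ is convergence in distribution. Sums and products over $w$ run from $1$ to $W$, and limits are taken as $W\to\infty$.

## 2. Setting

Whole-plot $w$ contains the sub-plots $ws$, $s=1,\dots,M_w$. Put $N=\sum_w M_w$ and $\alpha_w=WM_w/N$, so that $\sum_w\alpha_w=W$. Two binary factors are assigned as follows.

- **Stage (I).** The vector $(A_1,\dots,A_W)$ is uniform over the assignments that give level $a$ to exactly $W_a$ whole-plots, $a=0,1$.
- **Stage (II).** For each $w$, the vector $(B_{w1},\dots,B_{wM_w})$ is uniform over the assignments that give level $b$ to exactly $M_{wb}$ sub-plots, $b=0,1$.

These $W+1$ randomizations are independent, and the counts $W_a\ge2$ and $M_{wb}\ge2$ are fixed. Write $p_a=W_a/W$ and $q_{wb}=M_{wb}/M_w$.

Vectors and matrices are indexed by the treatments $z=(ab)$ and $z'=(a'b')$. Sub-plot $ws$ has a fixed vector $Y_{ws}=(Y_{ws}(z))_z$ of potential outcomes, of which the entry $z=(A_wB_{ws})$ is observed. Let $\bar Y_w=M_w^{-1}\sum_sY_{ws}$. The estimand is
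$$\bar Y=N^{-1}\sum_{w,s}Y_{ws}=W^{-1}\sum_w\alpha_w\bar Y_w .$$

## 3. Horvitz–Thompson and Hajek estimators

For every $z=(ab)$, whether or not $A_w=a$, define
$$\hat U_w(z)=\frac{\alpha_w}{M_{wb}}\sum_{s:\,B_{ws}=b}Y_{ws}(z).$$
The vector $\hat U_w$ depends only on the stage (II) randomization in whole-plot $w$, and has mean $\alpha_w\bar Y_w$. The two estimators are
$$\hat Y_{\rm ht}(z)=\frac{\sum_{w:A_w=a}\hat U_w(z)}{W_a},\qquad 
\hat Y_{\rm haj}(z)=\frac{\sum_{w:A_w=a}\hat U_w(z)}{\sum_{w:A_w=a}\alpha_w}.$$
To treat them together, set $\kappa_w=1$ when $*={\rm ht}$ and $\kappa_w=\alpha_w$ when $*={\rm haj}$. The denominator of $\hat Y_*(z)$ is then $\sum_{w:A_w=a}\kappa_w$. Let $\hat Y'_{\rm ht}$ denote the Horvitz–Thompson estimator computed from the centered outcomes $Y_{ws}-\bar Y$.

## 4. Design-based properties

### 4.1. Finite-sample moments

Put $m_w=\alpha_w\bar Y_w-\kappa_w\bar Y$, and note that $\sum_wm_w=0$. The between-plot and within-plot covariance matrices are
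$$S_*=\frac1{W-1}\sum_wm_wm_w^{\mathsf T},\qquad 
S_w=\frac{\alpha_w^2}{M_w-1}\sum_s(Y_{ws}-\bar Y_w)(Y_{ws}-\bar Y_w)^{\mathsf T}.$$
Define the matrices $H$ and $H_w$ by
$$H(z,z')=\frac{1(a=a')}{p_a}-1,\qquad 
H_w(z,z')=\frac{1(a=a')}{p_a}\left\{\frac{1(b=b')}{q_{wb}}-1\right\},$$
and set
$$\Psi=W^{-1}\sum_wM_w^{-1}H_w\circ S_w,\qquad \Sigma_*=H\circ S_*+\Psi .$$

The following formulas are due to Mukerjee and Dasgupta (2022). We rederive them because they form part of the statement of Zhao and Ding's theorem.

**Lemma 1.** *Under the $2^2$ split-plot randomization, $E(\hat Y_{\rm ht})=\bar Y$, $\ W\operatorname{cov}(\hat Y_{\rm ht})=\Sigma_{\rm ht}$, and $W\operatorname{cov}(\hat Y'_{\rm ht})=\Sigma_{\rm haj}$.*

### 4.2. Asymptotic Normality

Fix $*\in\{{\rm ht},{\rm haj}\}$, and let $\overline{Y_w^4(z)}=M_w^{-1}\sum_sY_{ws}(z)^4$.

**Condition 1.** For all $a$ and $z$:

1. $p_a$ converges to a limit in $(0,1)$;
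2. $\bar Y$, $S_*$ and $\Psi$ converge to finite limits;
3. $\sum_w\alpha_w^4\,\overline{Y_w^4(z)}=o(W^2)$ and $\sum_w\kappa_w^4=o(W^2)$.

Inside a limiting distribution, $\Sigma_*$ stands for its limit, which may be singular.

**Theorem 4.1.** *Under the $2^2$ split-plot randomization and Condition 1,*
$$\sqrt W(\hat Y_*-\bar Y)\rightsquigarrow\mathcal N(0,\Sigma_*).$$

Lemma 1 and Theorem 4.1 contain Theorem 4.1 of Zhao and Ding (2022) in full. Their Condition 2 consists of Condition 1 for both values of $*$, together with four requirements that we do not use:

- $\sum_w\alpha_w^2=O(W)$;
- $\epsilon\le q_{wb}\le1-\epsilon$ for a fixed $\epsilon>0$;
- $\sum_w\alpha_w^2\,\overline{Y_w^4(z)}=O(W)$;
- $\max_w|\alpha_w\bar Y_w(z)-\bar Y(z)|^2=o(W)$, which in fact follows from Condition 1.

As in the original theorem, the whole-plot sizes may stay bounded or diverge.

### 4.3. Estimation of the sampling covariances

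Define $\hat V_*(z,z')=0$ if $a\ne a'$, and otherwise
$$\hat V_*(z,z')=\frac{1}{W_a(W_a-1)}\sum_{w:A_w=a}\{\hat U_w(z)-\kappa_w\hat Y_*(z)\}\{\hat U_w(z')-\kappa_w\hat Y_*(z')\}.$$

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, $W\hat V_*=\Sigma_*+S_*+o_{\mathbb P}(1)$.*

This is Theorem 4.2 of Zhao and Ding (2022) under the weaker conditions. Since $S_*$ is positive semi-definite, $\hat V_*$ is asymptotically conservative.

## 5. Reconciliation with model-based inference

Consider two least-squares fits on the four treatment indicators.

- The *aggregate fit* is ordinary least squares on the $2W$ responses $\hat U_w(A_wb)$.
- The *weighted fit* uses the $N$ observed outcomes with weights $(p_{A_w}q_{wB_{ws}})^{-1}$.

Let $\tilde V_{\rm ht}$ and $\tilde V_{\rm haj}$ be their respective sandwich covariances, clustered by whole-plot.

**Corollary 1.** *The aggregate and weighted fits have coefficient vectors $\hat Y_{\rm ht}$ and $\hat Y_{\rm haj}$, respectively. Under the assumptions of Theorem 4.1, $W(\tilde V_*-\hat V_*)=o_{\mathbb P}(1)$.*

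The design-based validity of these two regressions, established by Zhao and Ding (2022, Section 5), thus needs only Condition 1.

## 6. Extension to the $T_{\rm A}\times T_{\rm B}$ design

Let the two factors have fixed numbers $T_{\rm A},T_{\rm B}\ge2$ of levels. All definitions above apply with $a$ and $b$ ranging over these levels, and the aggregate fit has $T_{\rm B}W$ responses.

**Corollary 2.** *Lemma 1, Theorems 4.1 and 4.2, and Corollary 1 hold under the $T_{\rm A}\times T_{\rm B}$ split-plot randomization.*

## 7. Discussion

The proof uses little about either stage. Stage (II) enters only through the independence and the moments of the $\hat U_w$. Stage (I) enters the comparison through its exchangeability and the near independence of any fixed number of assignments. Information beyond the first two orders is needed, since Chen (2026) shows that first- and second-order inclusion probabilities do not determine the limit law.

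The constant in our comparison grows exponentially in the squared argument of the characteristic function, so we claim no Berry–Esseen bound of the optimal order. We have also not revisited the source paper's results on covariate adjustment.

---

# Supplementary Material

## S1. Notation and useful facts

Let $d(a)$ be the vector whose $(a'b')$ entry is $1(a'=a)/p_a$, and put
$$R_w=\hat U_w-\kappa_w\bar Y,\qquad \xi_w=d(A_w)\circ R_w,\qquad D_*=\operatorname{diag}\Big\{W^{-1}\sum_w\kappa_w\,d(A_w)\Big\}.$$
The $R_w$ are independent of one another and of stage (I), and $E(R_w)=E(\xi_w)=m_w$. Since $D_{\rm ht}=I$ and $D_*\hat Y_*=\hat Y_{\rm ht}$,
$$D_*(\hat Y_*-\bar Y)=W^{-1}\sum_w\xi_w. \tag{S1}$$
The right-hand side is $\hat Y_{\rm ht}-\bar Y$ for $*={\rm ht}$ and $\hat Y'_{\rm ht}$ for $*={\rm haj}$.

By Jensen's inequality, the fourth power of a sample mean is at most the sample mean of the fourth powers. Taking expectations gives $E\{\hat U_w(z)^4\}\le\alpha_w^4\,\overline{Y_w^4(z)}$. Condition 1 therefore implies
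$$\sum_wE\|R_w\|^4=o(W^2),\qquad \sum_w\kappa_w^2\le W+\sum_w\kappa_w^4=o(W^2). \tag{S2}$$

## S2. Established lemmas

**Lemma S1** (Lyapunov). *For each $W$, let $\eta_1,\dots,\eta_W$ be independent real random variables. If $\sum_wE\eta_w=0$, $\sum_w\operatorname{var}(\eta_w)\to\sigma^2<\infty$ and $\sum_wE\eta_w^4\to0$, then $\sum_w\eta_w\rightsquigarrow\mathcal N(0,\sigma^2)$.*

For $\sigma>0$ this is Theorem 27.3 of Billingsley (1995), since $E(\eta_w-E\eta_w)^4\le16E\eta_w^4$. For $\sigma=0$ it follows from Chebyshev's inequality.

The next lemma is the usual covariance calculation for complete randomization, in a form that serves both stages.

**Lemma S2.** *Let $L_1,\dots,L_n$ be a uniformly random arrangement of $n\ge2$ fixed labels. Let $g$ be a vector-valued function with $Eg(L_1)=\mathbf 1$ and $\operatorname{cov}\{g(L_1)\}=C$. Let $Q_1,\dots,Q_n$ be square-integrable random vectors, independent of one another and of the labels. Denote their means by $\mu_l$, and let $S=(n-1)^{-1}\sum_l(\mu_l-\bar\mu)(\mu_l-\bar\mu)^{\mathsf T}$. Then*
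$$\operatorname{cov}\Big\{\sum_lg(L_l)\circ Q_l\Big\}=n\,C\circ S+\sum_l(C+\mathbf 1\mathbf 1^{\mathsf T})\circ\operatorname{cov}(Q_l).$$
*If $\bar\mu=0$, the covariances between distinct summands contribute exactly $C\circ S$ to this total.*

*Proof.* The sum $\sum_lg(L_l)$ is constant. Hence we may assume $\bar\mu=0$, and exchangeability gives $\operatorname{cov}\{g(L_l),g(L_k)\}=-C/(n-1)$ for $l\ne k$. The $l$th summand has covariance
$$C\circ\mu_l\mu_l^{\mathsf T}+(C+\mathbf 1\mathbf 1^{\mathsf T})\circ\operatorname{cov}(Q_l),$$
and its covariance with the $k$th is $-(n-1)^{-1}C\circ\mu_l\mu_k^{\mathsf T}$. Add these, using $\sum_l\mu_l\mu_l^{\mathsf T}=-\sum_{l\ne k}\mu_l\mu_k^{\mathsf T}=(n-1)S$. ∎

## S3. New lemma

Let $A_1^\circ,\dots,A_W^\circ$ be independent of one another and of stage (II), with $\mathbb P(A_w^\circ=a)=p_a$.

**Lemma S3.** *Let the real random pairs $(X_w(0),X_w(1))$, $w=1,\dots,W$, be independent of one another and of the assignments $(A_w)$ and $(A_w^\circ)$. Suppose that*
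$$\sum_wEX_w(a)=0\quad(a=0,1),\qquad\sum_{w,a}EX_w(a)^2\le K.$$
*Then*
$$\Big|Ee^{i\sum_wX_w(A_w)}-Ee^{i\sum_wX_w(A_w^\circ)}\Big|\le\frac{12\,e^{5K}}{W}.$$

*Proof.* Put $u_{wa}=Ee^{iX_w(a)}-1$ and
$$F(x,y)=\prod_w(1+xu_{w0}+yu_{w1})=\sum_{j+k\le W}c_{jk}\,x^jy^k .$$

**Expansion.** By independence, the first characteristic function equals
$$E\prod_w\{1+1(A_w=0)u_{w0}+1(A_w=1)u_{w1}\}.$$
Multiply out the product. Each term of $c_{jk}$ now carries, in place of $x^jy^k$, the indicator that $j$ specified whole-plots receive level $0$ and $k$ other specified whole-plots receive level $1$. The probability $\pi_{jk}$ of this event does not depend on which whole-plots are specified. For $(A^\circ_w)$ the corresponding probability is $p_0^jp_1^k$. The difference to be bounded is therefore
$$\sum_{j+k\le W}c_{jk}\,(\pi_{jk}-p_0^jp_1^k). \tag{S3}$$

**Probabilities.** Take an urn with $W$ balls, $W_a$ of them marked $a$. Then $\pi_{jk}$ and $p_0^jp_1^k$ are the probabilities of the same pattern in $j+k$ draws without and with replacement. The first scheme is the second conditioned on no ball being drawn twice. So the two probabilities differ by at most the chance of a repeat:
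$$|\pi_{jk}-p_0^jp_1^k|\le\binom{j+k}{2}\frac1W .$$

**Coefficients.** For real $v$ we have $|e^{iv}-1|\le|v|$ and $|e^{iv}-1-iv|\le v^2/2$. Since $\sum_wEX_w(a)=0$, these give
$$\sum_{w,a}|u_{wa}|^2\le K,\qquad\sum_a\Big|\sum_wu_{wa}\Big|\le K/2 .$$
Let $x,y$ be complex with $|x|=|y|=2$, and put $\zeta_w=xu_{w0}+yu_{w1}$. Then $|\sum_w\zeta_w|\le K$ and $\sum_w|\zeta_w|^2\le8K$. The inequality
$$|1+\zeta|^2=1+2\operatorname{Re}\zeta+|\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$$
yields $|F(x,y)|\le e^{5K}$. Because $c_{jk}$ is the average of $F(x,y)x^{-j}y^{-k}$ over the two circles, we obtain Cauchy's estimate
$$|c_{jk}|\le 2^{-j-k}e^{5K}.$$

Hence (S3) has modulus at most $W^{-1}e^{5K}\sum_{n\ge0}(n+1)\binom n2 2^{-n}=12e^{5K}/W$. ∎

**Remark S1.** The centering is needed at each level separately. For $X_w(a)=(a-p_1)/\sqrt W$, the sum is identically zero under complete randomization and has a nondegenerate Normal limit under coin flips.

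## S4. Proof of the main results

*Proof of Lemma 1.* Unbiasedness follows from (S1) and $\sum_wm_w=0$.

Apply Lemma S2 within whole-plot $w$, with labels $B_{ws}$, constant vectors $Q_s=\alpha_wY_{ws}$, and $g(b)$ having $(a'b')$ entry $1(b'=b)/q_{wb}$. This gives
$$\operatorname{cov}(R_w)=M_w^{-1}C_w\circ S_w,\qquad\text{where } C_w(z,z')=1(b=b')/q_{wb}-1.$$
Apply it again across whole-plots, with labels $A_w$, $g=d$ and $Q_w=R_w$. Here $C=H$ and $(H+\mathbf 1\mathbf 1^{\mathsf T})\circ C_w=H_w$, so
$$W^{-1}\operatorname{cov}\Big(\sum_w\xi_w\Big)=\Sigma_*,\qquad W^{-1}\sum_w\operatorname{cov}(\xi_w)=\Sigma_*-W^{-1}H\circ S_* . \tag{S4}$$
By (S1), the first identity gives both covariance formulas. ∎

Adding $W^{-1}\sum_wm_wm_w^{\mathsf T}$ to the second identity shows that, under Condition 1,
$$W^{-1}\sum_wE(\xi_w\xi_w^{\mathsf T})=\Sigma_*+S_*+o(1). \tag{S5}$$

*Proof of Theorem 4.1.* Fix a vector $t$ and put
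$$X_w(a)=W^{-1/2}\,t^{\mathsf T}\{d(a)\circ R_w\},$$
so that $X_w(A_w)=W^{-1/2}t^{\mathsf T}\xi_w$. We have $\sum_wEX_w(a)=0$ because $\sum_wm_w=0$. By (S5), $\sum_{w,a}p_aEX_w(a)^2$ is bounded. As the $p_a$ are bounded away from zero, Lemma S3 applies with $K$ independent of $W$.

The variables $X_w(A_w^\circ)$ are independent, and each has the same law as $X_w(A_w)$. Their means sum to zero. The sum of their variances tends to $t^{\mathsf T}\Sigma_*t$ by (S4), and the sum of their fourth moments tends to zero by (S2). Lemmas S3 and S1 give
$$E\exp\Big(iW^{-1/2}t^{\mathsf T}\sum_w\xi_w\Big)=Ee^{i\sum_wX_w(A_w^\circ)}+O(W^{-1})\longrightarrow e^{-t^{\mathsf T}\Sigma_*t/2}.$$
By (S1) and Lévy's continuity theorem, $\sqrt W D_*(\hat Y_*-\bar Y)\rightsquigarrow\mathcal N(0,\Sigma_*)$.

Each diagonal entry of $D_*$ has the form $W_a^{-1}\sum_w\kappa_w1(A_w=a)$, with mean $1$. The indicators are negatively correlated and the $\kappa_w$ are positive, so its variance is at most $W_a^{-2}\sum_w\kappa_w^2$. This tends to zero by (S2). Thus $D_*=I+o_{\mathbb P}(1)$, and Slutsky's theorem completes the proof. ∎

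*Proof of Theorem 4.2.* Put $\hat\xi_w=d(A_w)\circ(\hat U_w-\kappa_w\hat Y_*)$ and
$$\Omega=W^{-1}\sum_w\xi_w\xi_w^{\mathsf T},\qquad\hat\Omega=W^{-1}\sum_w\hat\xi_w\hat\xi_w^{\mathsf T}.$$
By definition, $W\hat V_*(z,z')=\{W_a/(W_a-1)\}\hat\Omega(z,z')$. It thus suffices to show that $\hat\Omega=\Sigma_*+S_*+o_{\mathbb P}(1)$.

The entry $\Omega(z,z')$ vanishes if $a\ne a'$. Otherwise it equals $W_a^{-1}\sum_wg(A_w)Q_w$, with $g=1(\cdot=a)/p_a$ and $Q_w=R_w(z)R_w(z')$. By Lemma S2 its variance is at most $2p_a^{-1}W_a^{-2}\sum_wEQ_w^2$, which tends to zero by (S2). With (S5), this gives $\Omega=\Sigma_*+S_*+o_{\mathbb P}(1)$.

Next, $\hat\xi_w-\xi_w=-\kappa_w\,d(A_w)\circ(\hat Y_*-\bar Y)$. Theorem 4.1 and (S2) give
$$W^{-1}\sum_w\|\hat\xi_w-\xi_w\|^2=O_{\mathbb P}\Big(W^{-2}\sum_w\kappa_w^2\Big)=o_{\mathbb P}(1).$$
Since $W^{-1}\sum_w\|\xi_w\|^2=\operatorname{tr}\Omega=O_{\mathbb P}(1)$, the Cauchy–Schwarz inequality yields $\hat\Omega-\Omega=o_{\mathbb P}(1)$. ∎

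*Proof of Corollary 1.* Rescaling the normal equations changes neither their solution nor the sandwich covariance. Divide the $z$th equation by $W_a$ in the aggregate fit and by $N$ in the weighted fit. In both cases, whole-plot $w$ then contributes
$$W^{-1}d(A_w)\circ(\hat U_w-\kappa_w\beta)$$
to the equations for the coefficient vector $\beta$. These contributions sum to $\hat Y_{\rm ht}-D_*\beta$. The solution is therefore $\hat Y_*$, and $W\tilde V_*=D_*^{-1}\hat\Omega D_*^{-1}$. The two preceding proofs show that $D_*=I+o_{\mathbb P}(1)$ and $\hat\Omega=W\hat V_*+o_{\mathbb P}(1)=O_{\mathbb P}(1)$, which gives the claim. ∎

*Proof of Corollary 2.* Only Lemma S3 uses the number of levels. With $T=T_{\rm A}$, take
$$F(x)=\prod_w\Big(1+\sum_ax_au_{wa}\Big),$$
a polynomial in $T$ variables. The expansion and the urn bound hold as before, with $j+k$ replaced by the total degree $n$ of the monomial. When all $|x_a|=2$, the numbers $\zeta_w=\sum_ax_au_{wa}$ satisfy $|\sum_w\zeta_w|\le K$ and $\sum_w|\zeta_w|^2\le4TK$. Every coefficient of total degree $n$ thus has modulus at most $2^{-n}e^{(1+2T)K}$. There are at most $(n+1)^{T-1}$ such coefficients, so the two characteristic functions differ by at most
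$$W^{-1}e^{(1+2T)K}\sum_{n\ge0}(n+1)^{T-1}\binom n2 2^{-n}=O(W^{-1}).$$
The other proofs apply word for word. ∎
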